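# Extreme Binary Classification: A Short Proof of the False Negative Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold placed at the largest of $n$ positive training scores misses a fraction of order $1/n$ of future positives. Gruffaz, Fawad and Nevalainen showed that a margin calibrated on a generalized Pareto tail lowers this fraction to $o(1/n)$ with high probability. We give a short, self-contained proof of their theorem, with the same rate and constants. It consists of one deterministic bound and one application of Markov's inequality. The rate in the original proof depends on the sample. We also show that it can be made deterministic unless the permitted failure probability is exponentially small in $n$, and that this exception is necessary.

## 1 Introduction

In screening problems, a missed positive can cost far more than a false alarm. One may then want a false negative rate well below $1/n$, where $n$ is the number of positive examples. This forces the threshold beyond the observed positives, and so calls for a model of their tail.

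Gruffaz, Fawad and Nevalainen [3] named this problem *Extreme Binary Classification*. Their main theorem guarantees a rate $o(1/n)$ when the tail approaches a Generalized Pareto Distribution (GPD) fast enough. Their proof compares the true rate with a plug-in value through an intermediate quantity. It controls the discrepancy with the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, using Massart's sharp constant [4].

This comparison can be skipped. Let $p$ be the probability mass above the order statistic at which the tail is fitted. The assumptions bound the false negative rate directly by a quadratic in $p$ with nonnegative coefficients. Hence $p$ does not have to be estimated, and a crude upper bound on it is enough.

**Contributions.**

- We prove the main theorem of [3], with its exact constants, without auxiliary rates or any quoted concentration theorem (Theorem 1). Appendix A.1 is the entire proof.
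- We clarify when the rate can be taken deterministic (Propositions 2 and 3). These two complements are not used in the proof of the theorem.

## 2 Methodology

Section 2.1 sets up the problem, and Section 2.2 places the argument among earlier ones. Section 2.3 lists the assumptions, and Section 2.4 states the results. The proofs are in Appendix A. We write $n$ for the quantity called $N_1$ in [3].

### 2.1 Extreme Binary Classification

The positive scores $U,U_1,U_2,\dots$ are i.i.d., with continuous survival function $S(x)=\mathbb P(U>x)$ and right endpoint $M_F=\sup\{x:S(x)>0\}\le\infty$. Let $U_{1,n}\le\dots\le U_{n,n}$ be the order statistics of the first $n\ge3$ scores, and put

$$K=\lfloor\sqrt n\rfloor+1,\qquad u=U_{n-K,n},\qquad b_{\rm naive}=U_{n,n}.$$

By continuity, $u<M_F$ almost surely. Given a margin $\Delta_b\ge0$ computed from the sample, the classifier labels a score negative when it exceeds $b_{\rm naive}+\Delta_b$. Its false negative rate is

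$$\alpha_n^*=\mathbb P\big(U_{n+1}>b_{\rm naive}+\Delta_b\mid U_1,\dots,U_n\big)=S(b_{\rm naive}+\Delta_b).$$

### 2.2 Related works

**The original proof.** To our knowledge, the only earlier proof of the theorem is in the appendix of [3]. Besides the true rate, it introduces two approximations, $P_{\rm pareto}$ and $P_{\rm pivot}$. It separately bounds $P_{\rm pareto}$, a misspecification error and a quantile error $|S(u)-K/n|$, the last by DKW, and then recombines them.

**Threshold adaptation.** Expressing the mass beyond an order statistic through a binomial count is classical in the theory of tolerance limits, which goes back to Wilks [11]. The same device gives Vovk's training-conditional guarantees [10, Propositions 2a and 2b] and the Neyman–Pearson umbrella algorithm [9]. Vovk bounds the count with Hoeffding's inequality. Here the simplest instance of Chernoff's method [2], with base 2 and no optimization, is enough.

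**Parametric methods.** Writing a tail probability as the mass above a threshold times an excess probability is the standard starting point of peaks-over-threshold estimation [8], and it also opens the proof in [3]. Pasche, Lam and Engelke [6] use GPD extrapolation for conformal prediction. Park, Shin and Park [5, (2.11)–(2.12)] keep the random mass $S(u)$ in the factorization, as we do. They take its expectation and obtain a marginal guarantee, whereas the theorem below bounds the rate conditional on the sample.

### 2.3 Background on Extreme Value Theory

For $v<M_F$ and $y\ge0$, the excess distribution and the GPD are given by

$$1-F_v(y)=\frac{S(v+y)}{S(v)},\qquad 1-G_{\xi,\beta}(y)=\Big(1+\frac{\xi y}{\beta}\Big)_+^{-1/\xi},$$

where the last expression means $e^{-y/\beta}$ when $\xi=0$. In [3], the rescaled sample maximum is assumed to converge to an extreme value law of index $\xi\le0$. This is the setting in which $F_v$ is close to some $G_{\xi,\beta(v)}$ for high $v$ [1, 7].

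We fix such a $\xi$ and a measurable scale function $\beta>0$. Only the other two assumptions of [3] will be used.

**Fast convergence.** The function $\epsilon_0\ge0$ defined for $v<M_F$ by

$$\sup_{0\le y\le M_F-v}\big|F_v(y)-G_{\xi,\beta(v)}(y)\big|=\epsilon_0(v)\,S(v)\tag{1}$$

tends to $0$ as $v\uparrow M_F$.

**Valid margin.** There is a sequence $Q_K=o(1/K)$ such that the margin, which may depend on $\delta_{\rm est}\in(0,1)$, satisfies

$$\mathbb P\big(1-G_{\xi,\beta(u)}(\Delta_b)\le Q_K\big)\ge1-\delta_{\rm est}.\tag{2}$$

### 2.4 Extreme classification

We state the main theorem of [3, Section 2.4] together with the explicit rate reached at the end of its original proof.

**Theorem 1** (Gruffaz, Fawad and Nevalainen). *Assume fast convergence and a valid margin, and let*

$$\epsilon_1(n)=\frac{\max\{KQ_K,\ \epsilon_0(u)\}}{n},\qquad \rho(\delta)=4\Big(1+\sqrt{\log(2/\delta)/2}\Big)^2.$$

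*Then $\epsilon_1(n)=o(1/n)$ almost surely, and for all $n\ge3$ and $\delta_{\rm quant},\delta_{\rm est}\in(0,1)$,*

$$\mathbb P\big(\alpha_n^*\le\epsilon_1(n)\,\rho(\delta_{\rm quant})\big)\ge1-\delta_{\rm quant}-\delta_{\rm est}.\tag{3}$$

Larger values of $\delta_{\rm quant}$ or $\delta_{\rm est}$ leave nothing to prove. Our argument bounds $S(u+\Delta_b)$, so it also covers the variant noted in [3] where $u$ replaces $b_{\rm naive}$.

Here, as in the original proof, $\epsilon_1(n)$ depends on the sample through $u$. The statement in [3] could also be read as asking for a deterministic sequence. The next proposition supplies one.

**Proposition 2.** *Under the same assumptions, let $a_n>0$ satisfy $a_n=o(n)$. There is a deterministic sequence $\bar\epsilon_1(n)=o(1/n)$ such that (3) holds with $\bar\epsilon_1$ in place of $\epsilon_1$, for all $n\ge3$, all $\delta_{\rm quant}\in(0,1)$ and all $\delta_{\rm est}\in[e^{-a_n},1)$.*

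For a fixed $\delta_{\rm est}$, the choice $a_n=\log(1/\delta_{\rm est})$ covers every $n$ and every $\delta_{\rm quant}$. The choice $a_n=\sqrt n$ gives one sequence, independent of both levels, that works whenever $\delta_{\rm est}\ge e^{-\sqrt n}$. For exponentially small levels, the deterministic reading is false.

**Proposition 3.** *For every $c>0$, there are a distribution and a margin satisfying all the hypotheses of the theorem in [3] with the following property. If $\epsilon_1$ is replaced by any deterministic $o(1/n)$ sequence, then (3) fails at $\delta_{\rm quant}=\delta_{\rm est}=e^{-cn}/4$ for all large $n$.*

**Limitations.** Both assumptions are inherited from the original theorem. We do not address how to check (1) on data or how to construct a margin satisfying (2).

## 3 Conclusion

The $o(1/n)$ guarantee follows from two facts. The false negative rate is at most $Q_Kp+\epsilon_0(u)p^2$ whenever the margin succeeds, and $p=S(u)$ is unlikely to be much larger than $1/\sqrt n$. Markov's inequality proves the second fact with enough precision to recover the original constants.

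## Appendix A: Proofs

### A.1 Proof of Theorem 1

Put $p=S(u)$ and $s=\sqrt{\log(2/\delta_{\rm quant})/2}$, so that $\rho(\delta_{\rm quant})=(2+2s)^2$.

**Bounding $\alpha_n^*$.** On the event in (2), using $b_{\rm naive}\ge u$, then (1), then $K\ge\sqrt n$,

$$
\begin{aligned}
\alpha_n^*\le S(u+\Delta_b)=p\,\big(1-F_u(\Delta_b)\big)&\le p\,\big(Q_K+\epsilon_0(u)\,p\big)\\
&\le\epsilon_1(n)\big(\sqrt n\,p+np^2\big)\le\epsilon_1(n)\big(\sqrt n\,p+\tfrac12\big)^2 .
\end{aligned}
$$

(If $\Delta_b>M_F-u$, then $S(u+\Delta_b)=0$ and (1) is not needed.) By a union bound, (3) follows once we show that $\mathbb P(p>t_0)\le\delta_{\rm quant}$ for $t_0=(\tfrac32+2s)/\sqrt n$.

**Bounding $p$.** The $S(U_i)$ are independent and uniform on $[0,1]$. So for $t\in(0,1)$, the count $B=\#\{i\le n:S(U_i)\le t\}$ is binomial with parameters $(n,t)$. If $p>t$, none of the $n-K$ smallest scores is counted, so $B\le K$. Markov's inequality gives

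$$\mathbb P(p>t)\le\mathbb E\,2^{K-B}=2^K(1-t/2)^n\le2^Ke^{-nt/2}.\tag{4}$$

**Conclusion.** If $t_0\ge1$, then $\mathbb P(p>t_0)=0$. Otherwise $2s\le\sqrt n$, and since $2<e^{3/4}$,

$$\mathbb P(p>t_0)\le2^{\sqrt n+1}e^{-(3/4+s)\sqrt n}\le2e^{-s\sqrt n}\le2e^{-2s^2}=\delta_{\rm quant}.$$

This proves (3). For each fixed $t$, the bound (4) is summable in $n$, so $p\to0$ almost surely by Borel–Cantelli. Hence $u\to M_F$ and $n\epsilon_1(n)\to0$ almost surely. ∎

### A.2 Proof of Proposition 2

Let $\tau_n=(a_n/n)^{1/3}$, which tends to $0$, and set

$$\omega_n=\sup\{\epsilon_0(v):0<S(v)\le\tau_n\},\qquad \bar\epsilon_1(n)=\frac{\max\{KQ_K,\ \omega_n,\ \tau_n\}}{n}.$$

Since $\epsilon_0\le1/S$ and $\epsilon_0(v)\to0$ as $v\uparrow M_F$, the numbers $\omega_n$ are finite and tend to $0$. Thus $\bar\epsilon_1(n)=o(1/n)$. Write $\rho=\rho(\delta_{\rm quant})$.

**Case $\rho\le n\tau_n^2$.** Appendix A.1 gives an event of probability at least $1-\delta_{\rm quant}-\delta_{\rm est}$ on which $\alpha_n^*\le\epsilon_1(n)\rho$ and $p\le t_0\le\sqrt{\rho/n}\le\tau_n$. On this event, $\epsilon_1(n)\le\bar\epsilon_1(n)$.

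**Case $\rho>n\tau_n^2$.** Now $\bar\epsilon_1(n)\rho\ge\tau_n^3$. Since $\alpha_n^*\le\min_{i\le n}S(U_i)$,

$$\mathbb P\big(\alpha_n^*>\bar\epsilon_1(n)\rho\big)\le(1-\tau_n^3)_+^n\le e^{-a_n}\le\delta_{\rm est}.\qquad∎$$

### A.3 Proof of Proposition 3

**The distribution.** Put $m=e^{-c}$, and let $U$ have density $m$ on $[0,1]$ and $1-m$ on $[3,4]$. Then $n(4-U_{n,n})$ has an exponential limit law, so the extreme value assumption holds with $\xi=-1$. Take $\beta(v)=1-v$ on $[0,1)$, $\beta(v)=4-v$ on $[3,4)$, and $\beta(v)=1$ elsewhere. For $v\in[3,4)$ we have $F_v=G_{-1,\beta(v)}$, so $\epsilon_0(v)=0$ and fast convergence holds.

**The margin.** The event $A=\{U_{n,n}\le1\}$ has probability $m^n$. Put

$$\pi_n=\mathbb P\big(A\cap\{2\beta(u)\log K>1\}\big).$$

Set $\Delta_b=1$ if $A$ occurs and $\delta_{\rm est}\ge\pi_n$, and set $\Delta_b=2\log K$ otherwise. This margin depends on the sample only through its maximum.

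Because $\beta\le1$, we have $\Delta_b\ge2\beta(u)\log K$ with probability at least $1-\delta_{\rm est}$. Also, $1-G_{\xi,\beta}(y)\le e^{-y/\beta}$ for $\xi\le0$. Hence (2) holds with $Q_K=K^{-2}$, simultaneously for all $\xi\le0$.

**Conclusion.** Given $A$, the sample is i.i.d. uniform on $[0,1]$, and $\beta(u)=1-u$ is the uniform mass above $u$. Applying (4) to this uniform sample gives

$$\pi_n\le m^n\,2^Ke^{-n/(4\log K)}=o(m^n).$$

Take $\delta_{\rm quant}=\delta_{\rm est}=m^n/4$ and $n$ large. On $A$, the threshold $b_{\rm naive}+\Delta_b$ then lies in $[1,2]$, so $\alpha_n^*=1-m$. On the other hand, $\rho(\delta_{\rm quant})=O(n)$, so its product with any deterministic $o(1/n)$ sequence tends to $0$. The left side of (3) is therefore eventually at most $1-m^n$, while the right side equals $1-m^n/2$. ∎
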